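\documentclass[11pt,reqno]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\bf On a Brownian coupling for the excursion area\\ of perturbed Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
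\noindent Consider a smooth stationary isotropic Gaussian field on $\R^2$ with covariance $O(\|t\|^{-\alpha})$, $\alpha>2$, shifted by an independent random constant. Di Bernardino, Estrade and Rossi proved that its excursion area in a dilated rectangle $T$, conditionally centered and normalized, is within Wasserstein distance $O((\log|T|)^{-1/12})$ of a Gaussian mixture, uniformly in the level and in the size of the shift. We give a short proof of this theorem, based on It\^o's formula and the Gaussian Poincar\'e inequality, with no Wiener chaos, Malliavin calculus or Stein's method. The proof yields the better rate $|T|^{-\min\{1/6,\,(\alpha-2)/4\}}$, in the stronger quadratic Wasserstein distance. It also gives an explicit bound, in any dimension, for stationary Gaussian fields whose covariance is continuous and integrable.
\end{abstract}

\section{Introduction}

In cosmology and in medical imaging, a random field is often summarized by the geometry of the region where it exceeds a threshold (see \citet{AT07} and \citet{MP11}). The most basic such summary is the area of this region inside an observation window $T$, also known as the sojourn time. For stationary Gaussian fields with integrable covariance, its fluctuations in large windows are Gaussian: see \citet{BM83} for the discrete setting and \citet{BST12} for the continuous one.

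\citet{DER} studied the field $f=g+\epsilon X$, where $g$ is a planar Gaussian field and $X$ is an independent random variable which models a global measurement error. Their main limit theorem (Theorem 3.1 therein) states that the conditionally centered and normalized excursion area of $f$ above $u$ converges to a Gaussian mixture, at rate $(\log|T|)^{-1/12}$ in Wasserstein distance, uniformly in $u$ and $\epsilon$. Given $X$, one is looking at the excursion set of $g$ above $u-\epsilon X$. The whole difficulty is therefore to find a normal approximation for $g$ that is \emph{uniform in the level}, although the limiting variance vanishes at high levels.

They obtain it by adapting the proof of \citet{Pham}, who had the rate $(\log|T|)^{-1/4}$ at a fixed level (see also \citet{NPP11} for sequences). The area is expanded in Wiener chaos and the series is cut at an order proportional to $\log|T|$. The tail is controlled by a uniform estimate on Hermite polynomials. The remaining terms are treated by a Malliavin--Stein bound, which calls for the product formula and a combinatorial estimate for each pair of chaoses.

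Other methods are available for neighbouring problems. Second order Poincar\'e inequalities (\citet{Cha09,NPR09,Vid20}) and the bounds of \citet{NPY19} avoid the truncation. However, they ask for differentiability and they divide by the variance, so that here one would have to mollify the indicator function and deal with small variances. Quasi-association is used by \citet{BST12} and, for non-local functionals, by \citet{McA26}. Stein bounds for weakly dependent sums give the Berry--Esseen rate $|T|^{-1/2}$ for the unbounded excursion component of the Bargmann--Fock field (\citet{CLSX26}) and for excursion lengths of some one-dimensional stochastic PDEs (\citet{LM26}), in both cases at a fixed level.

\medskip

{\it Main contributions.} We derive the theorem of \citet{DER} from one finite-dimensional inequality (Lemma \ref{lem:vector}). If the correlation matrix of $n$ jointly Gaussian variables has largest eigenvalue $\Lambda$, then the number of them that exceed given thresholds is within quadratic Wasserstein distance $\Lambda^{2/3}n^{1/3}$ of the normal law with the same mean and variance. To prove this, we write the centered count as an It\^o integral and replace the norm of the integrand by a deterministic function. That norm is a Lipschitz function of a Gaussian vector, so the Poincar\'e inequality controls the error. The argument involves no series expansion, no decomposition into nearly independent blocks and no lower bound on the variance.

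Riemann sums and conditioning then give an explicit bound for every stationary Gaussian field on $\R^d$ with continuous integrable covariance (Theorem \ref{thm:main}). For the fields of \citet{DER}, where $d=2$ and the covariance is $O(\|t\|^{-\alpha})$ with $\alpha>2$, the bound is $O(|T|^{-\min\{1/6,(\alpha-2)/4\}})$ along the dilations of a rectangle. We do not claim that this exponent is optimal.

Two ideas are borrowed. The coupling, including the use of the smaller of two bounds at each time, is the one that \citet{EMZ20} introduced for sums of independent random vectors (see their Section 2.1); Brownian martingales with nearly deterministic bracket already appear in \citet{NP05}. The idea of proving normality by applying the Poincar\'e inequality to a function of the gradient is due to \citet{Cha09}. Our contribution is to observe that, once combined, they apply directly to indicator functions, with estimates that do not depend on the level.

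\medskip

{\it Outline of the paper.} Section \ref{sec:model} presents the model and the classical computation of the variance. In Section \ref{sec:limit} we treat the unperturbed field, and then prove the main theorem (Section \ref{sec:fixed}) and the Central Limit Theorem for vanishing perturbations (Section \ref{sec:vanishing}). Appendix \ref{app} contains the inequality for Gaussian vectors, which is the core of the proof and can be read first. The Taylor expansions in $\epsilon$ and the inference results of \citet{DER} are not revisited.

\section{Excursion area for the perturbed Gaussian model}\label{sec:model}

\subsection{Setting and basic notions}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the Lebesgue measure and $\Psi$ for the tail function of the standard normal law. The window $T\subset\R^d$ is a compact rectangle whose shortest side has length $\ell(T)>0$. As in \citet{DER}, $T\nearrow\R^d$ means that $T=NT_0$ for a fixed rectangle $T_0$ and that $N\to\infty$. We keep the word ``area'' in every dimension.

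For real random variables $Z_1,Z_2$, or for their laws, let
\[
d_W(Z_1,Z_2):=\sup_{h\ 1\text{-Lipschitz}}\big|\E h(Z_1)-\E h(Z_2)\big|,
\qquad
W_2(Z_1,Z_2):=\inf\|Z_1'-Z_2'\|_{L^2},
\]
the infimum being over all couplings $(Z_1',Z_2')$ of the two laws. Both are distances between laws, and $d_W\le W_2$. Taking two multiples of the same normal variable shows that
\begin{equation}\label{eq:normals}
W_2\big(\mathcal N(0,a),\mathcal N(0,b)\big)\le|\sqrt a-\sqrt b|\le|a-b|^{1/2},\qquad a,b\ge0.
\end{equation}

\begin{Definition}[Gaussian field and its perturbation]\label{def:model}
Let $g$ be a jointly measurable, centered, stationary Gaussian field on $\R^d$ with unit variance. We assume that $\rho(t):=\E[g(0)g(t)]$ is continuous and that $\|\rho\|_1:=\int_{\R^d}|\rho(t)|\,\rmd t<\infty$. For a real random variable $X$ independent of $g$ and for $\epsilon\ge0$, we set $f:=g+\epsilon X$.
\end{Definition}

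\begin{Definition}[Normalized excursion areas]\label{def:area}
For a continuous level function $w:T\to\R$, let
\[
F_T(w):=|T|^{-1/2}\int_T\big(\ind_{\{g(t)\ge w(t)\}}-\Psi(w(t))\big)\,\rmd t .
\]
For $u\in\R$, let $C_2^{/T}(f,u):=|\{t\in T:f(t)\ge u\}|/|T|$ and
\[
Z_T^\epsilon(u):=|T|^{1/2}\big(C_2^{/T}(f,u)-\Psi(u-\epsilon X)\big)=F_T(u-\epsilon X).
\]
\end{Definition}

The model of \citet{DER} is a particular case. They allow $g$ to have any variance $\sigma_g^2>0$, but dividing $g$, $u$ and $\epsilon$ by $\sigma_g$ changes neither their variable $Z_T^\epsilon(u)$ nor its limit. Since all our bounds are uniform in $u$ and $\epsilon$, nothing is lost by taking $\sigma_g=1$.

\subsection{Variance of the excursion area}

The limiting variance and the boundary error are respectively
\begin{align}
v(u)&:=\int_{\R^d}c_u(t)\,\rmd t,\qquad\text{where}\quad
c_u(t):=\frac1{2\pi}\int_0^{\rho(t)}\frac{\rme^{-u^2/(1+r)}}{\sqrt{1-r^2}}\,\rmd r,\label{eq:v}\\
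\delta(T)&:=\int_{\R^d}|\rho(t)|\,\min\Big\{1,\frac{d\,\|t\|}{\ell(T)}\Big\}\,\rmd t.\label{eq:delta}
\end{align}
By dominated convergence, $\delta(T)\to0$ as $T\nearrow\R^d$. The next computation is standard (see \emph{e.g.} \citet{BST12}).

\begin{Proposition}[Variance at a constant level]\label{prop:var}
Let $g$ be as in Definition \ref{def:model}. For all $T$ and all $u\in\R$,
\[
|\Var F_T(u)-v(u)|\le\tfrac14\,\delta(T).
\]
Moreover, $v$ is nonnegative, bounded and continuous.
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{prop:var}]
The density $\phi_r(x,y)$ of two standard normal variables with correlation $r\in(-1,1)$ satisfies $\partial_r\phi_r=\partial_x\partial_y\phi_r$ (\citet{Pla54}). We integrate this identity over $[u,\infty)^2$, and then over $r$ between $0$ and $\rho(t)$, the values $\rho(t)=\pm1$ being reached by continuity. This gives
\[
\Cov\big(\ind_{\{g(0)\ge u\}},\ind_{\{g(t)\ge u\}}\big)=\int_0^{\rho(t)}\phi_r(u,u)\,\rmd r=c_u(t).
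\]
Furthermore $|c_u(t)|\le\frac1{2\pi}\arcsin|\rho(t)|\le\frac14|\rho(t)|$, so $v$ is bounded, and continuous by dominated convergence. By stationarity and Fubini's theorem,
\[
v(u)-\Var F_T(u)=\int_{\R^d}c_u(t)\,\frac{|T\setminus(T+t)|}{|T|}\,\rmd t .
\]
The set $T\setminus(T+t)$ is covered by $d$ slabs of thickness at most $\|t\|$ along faces of $T$. Hence the fraction is at most $\min\{1,d\|t\|/\ell(T)\}$, which proves the inequality. In particular $v(u)$ is a limit of variances, so $v(u)\ge0$.
\end{proof}

\section{Limit theorems for the excursion area}\label{sec:limit}

We begin with the unperturbed field, for which the bound does not involve the level at all.

\begin{Lemma}\label{lem:field}
Let $g$ be as in Definition \ref{def:model}. For all $T$ and every continuous $w:T\to\R$,
\[
W_2\big(F_T(w),\mathcal N(0,\Var F_T(w))\big)\le\|\rho\|_1^{2/3}\,|T|^{-1/6}.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:field}]
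Divide each side of $T$ into $k$ equal parts, and let $t_1,\dots,t_n$ be the centers of the resulting $n=k^d$ cells. Put
\[
I(t):=\ind_{\{g(t)\ge w(t)\}}-\Psi(w(t)),\qquad F_n:=\frac{|T|^{1/2}}{n}\sum_{i=1}^nI(t_i).
\]
The field $g-w$ is continuous in probability and $\Prob(g(t)=w(t))=0$ for each $t$. Thus $I$ is continuous, hence uniformly continuous, from $T$ to $L^2(\Prob)$, and the Riemann sums $F_n$ converge in $L^2$ to $F:=F_T(w)$ as $k\to\infty$.

The largest eigenvalue $\Lambda_n$ of the matrix $(\rho(t_i-t_j))_{i,j}$ is at most its largest absolute row sum. Since $\rho$ is uniformly continuous on $T-T$,
\[
\frac{|T|}{n}\,\Lambda_n\le\max_i\frac{|T|}{n}\sum_{j=1}^n|\rho(t_i-t_j)|
=\max_i\int_T|\rho(t_i-t)|\,\rmd t+o(1)\le\|\rho\|_1+o(1).
\]
Lemma \ref{lem:vector}, applied to $(g(t_i))_{i\le n}$ with thresholds $w(t_i)$, therefore gives
\[
W_2\big(F_n,\mathcal N(0,\Var F_n)\big)\le\frac{|T|^{1/2}}{n}\,\Lambda_n^{2/3}n^{1/3}
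\le\big(\|\rho\|_1+o(1)\big)^{2/3}\,|T|^{-1/6}.
\]
By the triangle inequality and \eqref{eq:normals}, replacing $F_n$ by $F$ changes the left-hand side by at most $2\|F_n-F\|_{L^2}$. It remains to let $k\to\infty$.
\end{proof}

\subsection{Fixed $\epsilon$ and growing window}\label{sec:fixed}

Let $\zeta$ be a standard normal variable independent of $X$, and set
\[
\Theta_\epsilon(u):=\sqrt{v(u-\epsilon X)}\;\zeta .
\]
This is the limit found by \citet{DER}. Item (i) below contains their Theorem 3.1.

\begin{Theorem}[Uniform rate of convergence for $Z_T^\epsilon(u)$]\label{thm:main}
Let $f=g+\epsilon X$ be as in Definition \ref{def:model}. For every rectangle $T$, every $u\in\R$ and every $\epsilon\ge0$,
\begin{equation}\label{eq:main}
d_W\big(Z_T^\epsilon(u),\Theta_\epsilon(u)\big)\le W_2\big(Z_T^\epsilon(u),\Theta_\epsilon(u)\big)
\le\|\rho\|_1^{2/3}\,|T|^{-1/6}+\tfrac12\,\delta(T)^{1/2}.
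\end{equation}
The right-hand side does not depend on $u$, $\epsilon$ or $X$. As $T\nearrow\R^d$ it tends to zero, and it is
\begin{itemize}
\item[(i)] $O\big(|T|^{-\min\{1/6,\,(\alpha-2)/4\}}\big)$, and in particular $O\big((\log|T|)^{-1/12}\big)$, if $d=2$ and $|\rho(t)|=O(\|t\|^{-\alpha})$ at infinity for some $\alpha>2$;
\item[(ii)] $O\big((\log|T|)^{-1/2}\big)$, if $\int_{\R^d\setminus[-a,a]^d}|\rho(t)|\,\rmd t=O(1/\log a)$ as $a\to\infty$.
\end{itemize}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $b$ the right-hand side of \eqref{eq:main}. By Lemma \ref{lem:field}, Proposition \ref{prop:var} and \eqref{eq:normals},
\[
W_2\big(F_T(y),\mathcal N(0,v(y))\big)\le b\qquad\text{for every }y\in\R .
\]
Since $X$ is independent of $g$, these two laws, with $y=u-\epsilon x$, are the conditional laws of $Z_T^\epsilon(u)$ and $\Theta_\epsilon(u)$ given $X=x$. Evaluate both conditional quantile functions at one uniform variable independent of $X$. The quantile coupling attains $W_2$ on the real line, so the conditional mean square difference is at most $b^2$. Averaging over $X$ proves \eqref{eq:main}.

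We now estimate $\delta(T)$ for $T=NT_0$, so that $\ell(T)=N\ell(T_0)$ and $|T|=N^d|T_0|$. In case (i) we may assume $\alpha\le8/3$, since the stated exponent is $1/6$ for all $\alpha\ge8/3$. In polar coordinates,
\[
\delta(T)=O\Big(\frac1N\int_0^Nr^{2-\alpha}\,\rmd r+\int_N^\infty r^{1-\alpha}\,\rmd r\Big)
=O(N^{2-\alpha})=O\big(|T|^{-(\alpha-2)/2}\big).
\]
In case (ii), the cube $[-\sqrt N,\sqrt N]^d$ contributes $O(N^{-1/2})$ to \eqref{eq:delta}, and its complement contributes $O(1/\log N)$.
\end{proof}

\begin{Remark}[Unperturbed sojourn times]
For $\epsilon=0$, item (ii) improves the rates in Theorem 2 of \citet{Pham} and Lemma A.1 of \citet{DER}, under their tail condition. There the limit $v(u)$ of $\Var F_T(u)$ is written as a Hermite series and is also stated to be positive, a fact that we neither use nor reprove. The continuity of $\rho$ is no extra restriction for a jointly measurable field: $2-2\rho(h)=\E\int_{[0,1]^d}(g(t+h)-g(t))^2\,\rmd t$ tends to zero with $h$, by the continuity of translations in $L^2$.
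\end{Remark}

\begin{Remark}[Non-constant levels]
Remark 1 of \citet{DER} raises the question of a quantitative Central Limit Theorem above a non-constant level. Lemma \ref{lem:field} gives a quantitative normal approximation for every continuous level function. The approximating law has variance $\Var F_T(w)$, which need not converge without further assumptions on $w$.
\end{Remark}

\subsection{Vanishing $\epsilon$ and growing window}\label{sec:vanishing}

Theorem 3.3 of \citet{DER} concerns the area centered at its unconditional mean,
\[
Y_T^\epsilon(u):=|T|^{1/2}\big(C_2^{/T}(f,u)-\E[C_2^{/T}(f,u)]\big).
\]
It is contained in the case $d=2$ of the next statement, which we deduce from Theorem \ref{thm:main} through the same decomposition as theirs.

\begin{Corollary}\label{cor:clt}
Let $f$ be as in Definition \ref{def:model}, with $\E[X^2]<\infty$, and let $u\in\R$. If $T=NT_0$ and $N^{d/2}\epsilon_N\to0$, then $W_2\big(Y_T^{\epsilon_N}(u),\mathcal N(0,v(u))\big)\to0$ as $N\to\infty$.
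\end{Corollary}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Write $\epsilon=\epsilon_N$. Since $\Psi$ is $1$-Lipschitz,
\[
\E\big[(Y_T^\epsilon(u)-Z_T^\epsilon(u))^2\big]=|T|\Var\Psi(u-\epsilon X)\le|T|\,\epsilon^2\Var X\longrightarrow0 .
\]
Next, $W_2(Z_T^\epsilon(u),\Theta_\epsilon(u))\to0$ by Theorem \ref{thm:main}. Finally, since $v$ is bounded and continuous,
\[
\E\big[(\Theta_\epsilon(u)-\sqrt{v(u)}\,\zeta)^2\big]\le\E|v(u-\epsilon X)-v(u)|\longrightarrow0.\qedhere
\]
\end{proof}

\appendix

\section{Normal approximation for the number of exceedances of a Gaussian vector}\label{app}

Besides It\^o's formula and isometry, we use two textbook facts about a standard Brownian motion $B$ in $\R^n$ with filtration $(\mathcal F_s)$.
\begin{itemize}
\item \emph{L\'evy's characterization} (\citet[Chapter IV]{RY99}). If $(e_s)$ is a progressively measurable process of unit vectors, then $\int_0^s\langle e_r,\rmd B_r\rangle$ is a real $(\mathcal F_s)$-Brownian motion.
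\item \emph{The Gaussian Poincar\'e inequality} (\citet[Section 3.7]{BLM13}). If $\varphi:\R^n\to\R$ is $L$-Lipschitz, then $\Var\varphi(B_s)\le sL^2$.
\end{itemize}

\begin{Lemma}\label{lem:vector}
Let $(\xi_1,\dots,\xi_n)$ be a centered Gaussian vector with unit variances, and let $\Lambda$ be the largest eigenvalue of its covariance matrix. For any $u_1,\dots,u_n\in\R$, the sum $S:=\sum_{i=1}^n\big(\ind_{\{\xi_i\ge u_i\}}-\Psi(u_i)\big)$ satisfies
\[
W_2\big(S,\mathcal N(0,\Var S)\big)\le\Lambda^{2/3}\,n^{1/3}.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:vector}]
Let $A$ be the positive semidefinite square root of the covariance matrix. Its operator norm is $\sqrt\Lambda$, and each coordinate of $AB_s$ is a standard real Brownian motion. We may assume that $\xi=AB_1$. Let $p_\tau$ be the density of $\mathcal N(0,\tau)$, for which
\begin{equation}\label{eq:kernel}
\sup p_\tau=\frac1{\sqrt{2\pi\tau}},\qquad\sup|p_\tau'|\le\frac1{\sqrt{2\pi}\,\tau}.
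\end{equation}

\emph{The coupling.} For $s<1$,
\[
\E[S\mid\mathcal F_s]=\sum_{i=1}^n\Big(\Psi\Big(\frac{u_i-(AB_s)_i}{\sqrt{1-s}}\Big)-\Psi(u_i)\Big).
\]
This bounded martingale starts at $0$ and tends to $S$ as $s\to1$, almost surely and in $L^2$. It is a smooth function of $(s,B_s)$, and the drift in It\^o's formula vanishes because it is a martingale. Hence
\[
S=\int_0^1\langle V_s(B_s),\rmd B_s\rangle,\qquad\text{where}\quad
V_s(x):=A\,\big(p_{1-s}(u_i-(Ax)_i)\big)_{i\le n}.
\]
Write $V_s(B_s)=R_se_s$, where $R_s:=\|V_s(B_s)\|$ and $e_s$ is a unit vector (a fixed one when $R_s=0$). Then $\beta_s:=\int_0^s\langle e_r,\rmd B_r\rangle$ is a Brownian motion. With $m_s:=(\E R_s^2)^{1/2}$, we compare
\[
S=\int_0^1R_s\,\rmd\beta_s\qquad\text{and}\qquad G:=\int_0^1m_s\,\rmd\beta_s .
\]
Since $m_s$ is deterministic, $G$ is centered Gaussian, with variance $\int_0^1\E R_s^2\,\rmd s=\Var S$. Since $0\le\E R_s\le m_s$,
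\[
\E(R_s-m_s)^2=2m_s(m_s-\E R_s)\le2\big(m_s^2-(\E R_s)^2\big)=2\Var R_s .
\]
It\^o's isometry now gives
\begin{equation}\label{eq:coupling}
W_2\big(S,\mathcal N(0,\Var S)\big)^2\le\E(S-G)^2\le2\int_0^1\Var R_s\,\rmd s .
\end{equation}

\emph{Two bounds on $\Var R_s$.} Put $\tau:=1-s$. The map $V_s$ applies $A$, then a scalar function with Lipschitz constant $\sup|p_\tau'|$ to each coordinate, then $A$ again. So $V_s$ and $\|V_s\|$ are Lipschitz with constant $\Lambda\sup|p_\tau'|$. By the Poincar\'e inequality and \eqref{eq:kernel},
\begin{equation}\label{eq:early}
\Var R_s\le\frac{\Lambda^2}{2\pi\tau^2}.
\end{equation}
On the other hand, $\E\,p_\tau(u_i-(AB_s)_i)=p_1(u_i)\le(2\pi)^{-1/2}$ by convolution of Gaussian laws. Using \eqref{eq:kernel} again,
\begin{equation}\label{eq:late}
\Var R_s\le\E R_s^2\le\Lambda\sum_{i=1}^n\E\big[p_\tau(u_i-(AB_s)_i)^2\big]
\le\Lambda\,(\sup p_\tau)\sum_{i=1}^np_1(u_i)\le\frac{\Lambda n}{2\pi\sqrt\tau}.
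\end{equation}
We use \eqref{eq:late} for $\tau\le\theta:=(\Lambda/n)^{2/3}$ and \eqref{eq:early} for $\tau>\theta$. The right-hand side of \eqref{eq:coupling} is then at most
\[
\frac1\pi\Big(2\Lambda n\sqrt\theta+\frac{\Lambda^2}{\theta}\Big)
=\frac3\pi\,\Lambda^{4/3}n^{2/3}\le\Lambda^{4/3}n^{2/3}.\qedhere
\]
\end{proof}

\begin{thebibliography}{}

\bibitem[Adler and Taylor(2007)]{AT07}
Adler, R.~J. and Taylor, J.~E. (2007).
\newblock {\em Random Fields and Geometry}. Springer, New York.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Breuer and Major(1983)]{BM83}
Breuer, P. and Major, P. (1983).
\newblock Central limit theorems for non-linear functionals of Gaussian fields.
\newblock {\em Journal of Multivariate Analysis}, 13:425--441.

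\bibitem[Bulinski et~al.(2012)]{BST12}
Bulinski, A., Spodarev, E., and Timmermann, F. (2012).
\newblock Central limit theorems for the excursion set volumes of weakly dependent random fields.
\newblock {\em Bernoulli}, 18(1):100--118.

\bibitem[Chatterjee(2009)]{Cha09}
Chatterjee, S. (2009).
\newblock Fluctuations of eigenvalues and second order Poincar\'e inequalities.
\newblock {\em Probability Theory and Related Fields}, 143:1--40.

\bibitem[Cheng et~al.(2026)]{CLSX26}
Cheng, Y., Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. (2026).
\newblock Three quantitative central limit theorems for the unbounded excursion component of a Gaussian field.
\newblock arXiv:2610.37240.

\bibitem[Di~Bernardino et~al.(2019)]{DER}
Di~Bernardino, E., Estrade, A., and Rossi, M. (2019).
\newblock On the excursion area of perturbed Gaussian fields.
\newblock arXiv:1905.00206.

\bibitem[Eldan et~al.(2020)]{EMZ20}
Eldan, R., Mikulincer, D., and Zhai, A. (2020).
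\newblock The CLT in high dimensions: quantitative bounds via martingale embedding.
\newblock {\em The Annals of Probability}, 48(5). arXiv:1806.09087.

\bibitem[Li and Milesis(2026)]{LM26}
Li, R. and Milesis, D. (2026).
\newblock Gaussian fluctuations of measurable observables of stochastic partial differential equations.
\newblock arXiv:2612.17288.

\bibitem[Marinucci and Peccati(2011)]{MP11}
Marinucci, D. and Peccati, G. (2011).
\newblock {\em Random Fields on the Sphere}. Cambridge University Press.

\bibitem[McAuley(2026)]{McA26}
McAuley, M. (2026).
\newblock Limit theorems for non-local functionals of smooth Gaussian fields via quasi-association.
\newblock arXiv:2601.04002.

\bibitem[Nourdin et~al.(2011)]{NPP11}
Nourdin, I., Peccati, G., and Podolskij, M. (2011).
\newblock Quantitative Breuer--Major theorems.
\newblock {\em Stochastic Processes and their Applications}, 121(4):793--812.

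\bibitem[Nourdin et~al.(2009)]{NPR09}
Nourdin, I., Peccati, G., and Reinert, G. (2009).
\newblock Second order Poincar\'e inequalities and CLTs on Wiener space.
\newblock {\em Journal of Functional Analysis}, 257:593--609.

\bibitem[Nourdin et~al.(2019)]{NPY19}
Nourdin, I., Peccati, G., and Yang, X. (2019).
\newblock Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality.
\newblock {\em Electronic Communications in Probability}, 24. arXiv:1812.08838.

\bibitem[Nualart and Peccati(2005)]{NP05}
Nualart, D. and Peccati, G. (2005).
\newblock Central limit theorems for sequences of multiple stochastic integrals.
\newblock {\em The Annals of Probability}, 33(1):177--193.

\bibitem[Pham(2013)]{Pham}
Pham, V.-H. (2013).
\newblock On the rate of convergence for central limit theorems of sojourn times of Gaussian fields.
\newblock {\em Stochastic Processes and their Applications}, 123(6). arXiv:1303.2495.

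\bibitem[Plackett(1954)]{Pla54}
Plackett, R.~L. (1954).
\newblock A reduction formula for normal multivariate integrals.
\newblock {\em Biometrika}, 41:351--360.

\bibitem[Revuz and Yor(1999)]{RY99}
Revuz, D. and Yor, M. (1999).
\newblock {\em Continuous Martingales and Brownian Motion}, third edition. Springer, Berlin.

\bibitem[Vidotto(2020)]{Vid20}
Vidotto, A. (2020).
\newblock An improved second order Poincar\'e inequality for functionals of Gaussian fields.
\newblock {\em Journal of Theoretical Probability}, 33. arXiv:1706.06985.

\end{thebibliography}

\end{document}
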